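# A direct proof that threshold functions are noise stable under product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blais, O'Donnell, and Wimmer [BOW08] proved that a linear threshold function on any product probability space has $\delta$-noise sensitivity at most $\frac54\sqrt\delta$. They deduced that polynomial regression agnostically learns functions of thresholds under every product distribution. Their proof is a reduction to Peres's theorem for the uniform cube, which in turn is proved by a random partition of the coordinates. In this work we prove the bound $\sqrt\delta$ from first principles, using one symmetry, a telescoping sum, and the Cauchy–Schwarz inequality. The proof needs neither the cube nor a partition.

With additional work, the same approach gives the asymptotically optimal bound $\frac{\sqrt2}{\pi}\sqrt\delta+O(\delta)$. This answers a question of Peres [Per04].

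## 1 Introduction

This paper concerns classifiers on a space $\mathcal X=X_1\times\cdots\times X_n$ whose $n$ attributes are drawn independently. When the $X_i$ are finite, an instance can be described by $N=\sum_i|X_i|$ indicator variables, one for each value of each attribute. A "polynomial" on $\mathcal X$ will mean a polynomial in these indicators. The *degree-$d$ polynomial regression* algorithm is as follows:

> Given labeled examples $(x,b)\in\mathcal X\times\{-1,1\}$,
>
> 1. Find a polynomial $W$ of degree at most $d$ with the least total loss, using either the $L_1$ loss $|W(x)-b|$ or the hinge loss $\max(0,1-bW(x))$.
> 2. Among the classifiers $\mathrm{sgn}(W-\theta)$, $\theta\in[-1,1]$, return one with the fewest training mistakes.

The guarantee of [BOW08] for learning threshold functions with this algorithm rests on their main theorem: resampling each attribute with probability $\delta$ changes a threshold function with probability $O(\sqrt\delta)$. Our aim is to give a simpler proof of that theorem.

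### 1.1 The learning framework

Examples $(\boldsymbol x,\boldsymbol b)$ are drawn i.i.d., with $\boldsymbol x$ following a product distribution and with no assumption on the label $\boldsymbol b$. (Random variables are set in bold.) Write $\mathrm{err}(h)=\Pr[h(\boldsymbol x)\ne\boldsymbol b]$. An algorithm *agnostically learns* with respect to a class $\mathcal C$ if, given $\epsilon>0$, its hypothesis has expected error at most $\inf_{f\in\mathcal C}\mathrm{err}(f)+\epsilon$.

### 1.2 How the theorem has been proved

On the uniform cube, Benjamini, Kalai, and Schramm [BKS99] obtained the bound $O(\delta^{1/4})$, and Peres [Per04] improved it to $O(\sqrt\delta)$. The simplest complete proof we know of for product spaces combines [BOW08] with the streamlined form of Peres's argument in [DRST14] and [O'D14, Section 5.5]. It has four stages:

1. Draw two candidate values for each attribute. This reduces the problem to a random threshold function on the uniform cube.
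2. Partition the coordinates randomly into $m$ blocks. This expresses the noise sensitivity at rate $1/m$ through the total influence of a second random threshold function, on $m$ bits.
3. Bound that total influence by $\sqrt m$, by writing each influence as a correlation and applying Cauchy–Schwarz.
4. Pass from the rates $1/m$ to all rates, by rounding and using monotonicity of noise sensitivity in the rate. (Peres uses a leftover block instead.)

These reductions remain the standard route. Stage 1 is used in [CGMV26, Section 7], and stages 2 and 4 give the noise sensitivity corollary of the recent proof of the asymptotic Gotsman–Linial conjecture [Ope26]. One can avoid stage 1 by forming the blocks directly in the product space, but the partition and the rounding remain.

### 1.3 Overview of our proof

We show that the reasoning of stage 3 works directly on the original function, in the original space, at any noise rate. The other three stages can then be dropped.

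Let $\boldsymbol\sigma$ record whether the noise moves the underlying linear form down or up. The noise sensitivity of $f$ equals the correlation of $f$ with $\boldsymbol\sigma$. Attributes that are not resampled cancel out of $\boldsymbol\sigma$. So $\boldsymbol\sigma$ can correlate only with the part of $f$ contributed by the resampled attributes, and on average that part carries a $\delta$ fraction of the variance.

Both halves of this argument have precedents. The correlation identity is a form of Peres's identity [Per04, (2.4)], which he applies to each block of his partition. The bound on the correlation is an instance of the fact that an erasure channel retaining each coordinate with probability $\delta$ has maximal correlation at most $\sqrt\delta$ in every dimension ([Wit75]; see also [KKM26, Section 1.4]). We prove what we need of it with the telescoping sum familiar from the Efron–Stein inequality [BLM13, Section 3.1]. Our contribution is the observation that these two facts fit together and make the partition unnecessary.

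Stages 1 and 2 also apply to other function classes, and [BOW08] use stage 1 for $\mathrm{AC}^0$ circuits. Our argument is specific to thresholds and does not replace that use.

### 1.4 Outline of technical results

Section 2 fixes notation. In Section 3 we prove the main theorem of [BOW08], with the constant $1$ in place of $\frac54$. The theorems in that section are numbered as in [BOW08].

**Theorem 3.2** *Every linear threshold function $f$ on a product probability space satisfies $\mathbb{NS}_\delta(f)\le\sqrt\delta$ for all $\delta\in[0,1]$.*

The proof uses only the definitions. For completeness we then give the standard deduction of the learning result, Theorem 3.4. Section 4, on which nothing else depends, refines the argument to find the best constant as $\delta\to0$:

**Theorem 4.3** *In the same setting, $\mathbb{NS}_\delta(f)\le\frac1\pi\sqrt{2\ln\frac1{1-\delta}}+2\delta$ for all $\delta\in[0,1)$.*

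## 2 Product probability spaces

Throughout, $\mathcal X$ carries a product distribution $\Pi=\pi_1\times\cdots\times\pi_n$. Except when we discuss polynomials, the factors may be arbitrary probability spaces, and all functions are assumed measurable.

### 2.1 Noise sensitivity

**Definition 2.1** *Let $\boldsymbol x,\boldsymbol x'\sim\Pi$, and let $\boldsymbol R\subseteq[n]$ contain each index with probability $\delta$, all choices being independent. Put $\boldsymbol y_i=\boldsymbol x'_i$ for $i\in\boldsymbol R$ and $\boldsymbol y_i=\boldsymbol x_i$ otherwise. The* noise sensitivity *of $f:\mathcal X\to\{-1,1\}$ is*
$$\mathbb{NS}_\delta(f)=\Pr[f(\boldsymbol x)\ne f(\boldsymbol y)].$$

The pairs $(\boldsymbol x,\boldsymbol y)$ and $(\boldsymbol y,\boldsymbol x)$ have the same distribution, even conditioned on $\boldsymbol R$.

### 2.2 Orthogonal decomposition

The following standard material [Hoe48, MOO05] is not needed for Theorem 3.2. Let $E_i$ be the operator that averages over coordinate $i$. These operators are commuting orthogonal projections on $L^2(\mathcal X,\Pi)$. Hence each $f$ is the sum of the mutually orthogonal functions
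$$f^S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,f,\qquad S\subseteq[n].$$
The function $f^S$ depends only on the coordinates in $S$, and averages to zero over any one of them. The noise acts by the operator $\prod_i((1-\delta)I+\delta E_i)$, which multiplies $f^S$ by $(1-\delta)^{|S|}$. So for $\pm1$-valued $f$,
$$2\,\mathbb{NS}_\delta(f)=1-\mathbf E[f(\boldsymbol x)f(\boldsymbol y)]=\sum_S\bigl(1-(1-\delta)^{|S|}\bigr)\|f^S\|_2^2.\tag{1}$$

## 3 Noise sensitivity of threshold functions

**Definition 3.1** *A* linear threshold function *on $\mathcal X$ has the form $f(x)=\mathrm{sgn}(w(x)-\theta)$, where $\theta\in\mathbb R$ and $w(x)=\sum_iw_i(x_i)$ for arbitrary functions $w_i:X_i\to\mathbb R$. Here $\mathrm{sgn}(0)$ is fixed to be either $1$ or $-1$.*

**Theorem 3.2** *Every linear threshold function $f$ on a product probability space satisfies $\mathbb{NS}_\delta(f)\le\sqrt\delta$ for all $\delta\in[0,1]$.*

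**Proof:** Let $\boldsymbol\sigma\in\{-1,0,1\}$ be the sign of
$$w(\boldsymbol x)-w(\boldsymbol y)=\sum_{i\in\boldsymbol R}\bigl(w_i(\boldsymbol x_i)-w_i(\boldsymbol x_i')\bigr),$$
with $\boldsymbol\sigma=0$ when this sum vanishes. Since $f$ is a nondecreasing function of $w$, we have $|f(\boldsymbol x)-f(\boldsymbol y)|=\boldsymbol\sigma\cdot(f(\boldsymbol x)-f(\boldsymbol y))$. Swapping $\boldsymbol x$ and $\boldsymbol y$ preserves their joint distribution and negates $\boldsymbol\sigma$. Thus $\mathbf E[\boldsymbol\sigma]=0$ and
$$\mathbb{NS}_\delta(f)=\tfrac12\mathbf E\bigl[\boldsymbol\sigma\cdot(f(\boldsymbol x)-f(\boldsymbol y))\bigr]=\mathbf E[\boldsymbol\sigma f(\boldsymbol x)].\tag{2}$$

Now write $f(\boldsymbol x)=\mathbf E[f]+\sum_{i=1}^n\boldsymbol\Delta_i$, where
$$\boldsymbol\Delta_i=\mathbf E[f(\boldsymbol x)\mid\boldsymbol x_1,\dots,\boldsymbol x_i]-\mathbf E[f(\boldsymbol x)\mid\boldsymbol x_1,\dots,\boldsymbol x_{i-1}].$$
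Averaging $\boldsymbol\Delta_i$ over $\boldsymbol x_i$ alone gives zero. So $\boldsymbol\Delta_i$ is orthogonal to every bounded function of $(\boldsymbol x,\boldsymbol x',\boldsymbol R)$ that does not involve $\boldsymbol x_i$. In particular it is orthogonal to $\boldsymbol\sigma\cdot\mathbf 1[i\notin\boldsymbol R]$, and to $\boldsymbol\Delta_j$ for $j<i$. Therefore
$$\mathbb{NS}_\delta(f)=\mathbf E\Bigl[\boldsymbol\sigma\sum_{i\in\boldsymbol R}\boldsymbol\Delta_i\Bigr]\le\sqrt{\mathbf E\Bigl[\Bigl(\sum_{i\in\boldsymbol R}\boldsymbol\Delta_i\Bigr)^2\Bigr]}=\sqrt{\delta\sum_{i=1}^n\mathbf E[\boldsymbol\Delta_i^2]}=\sqrt{\delta\,\mathbf{Var}[f]}\le\sqrt\delta.$$
The second step is Cauchy–Schwarz with $|\boldsymbol\sigma|\le1$. The third holds because the $\boldsymbol\Delta_i$ are orthogonal and $\boldsymbol R$ is independent of $\boldsymbol x$. □

The passage from here to learning is not new. The next proof follows [KOS04], and the one after it follows [KKMS05]. The extension to hinge loss is credited in [BOW08] to Kalai.

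**Theorem 3.3** *Let $f:\mathcal X\to\{-1,1\}$ be a function of $k$ linear threshold functions, let $d\ge1$, and let $p=\sum_{|S|\le d}f^S$. Then $\|f-p\|_2^2\le4k/\sqrt d$.*

**Proof:** Theorem 3.2 and a union bound give $\mathbb{NS}_{1/d}(f)\le k/\sqrt d$. Take $\delta=1/d$ in (1). Each set with $|S|>d$ then has coefficient at least $1-1/e>\frac12$, so $\frac12\|f-p\|_2^2\le2k/\sqrt d$. □

**Theorem 3.4** *Suppose $|X_i|\le\mathrm{poly}(n)$ for all $i$, and let $\mathcal C$ be the class of functions of $k$ linear threshold functions. Under any product distribution, polynomial regression of degree $d=\lceil16k^2/\epsilon^4\rceil$, with either loss, agnostically learns with respect to $\mathcal C$ using $n^{O(k^2/\epsilon^4)}$ time and examples.*

**Proof:** Fix $f\in\mathcal C$ and take $p$ from Theorem 3.3, so that $\mathbf E|f-p|\le\|f-p\|_2\le\epsilon$. A function of at most $d$ attributes is a polynomial of degree at most $d$ in their indicators. Hence $p$ is a candidate in Step 1 of the algorithm.

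Let $L$ be either loss, and let $\boldsymbol\theta$ be uniform on $[-1,1]$. For $u\in\mathbb R$ and $b=\pm1$,
$$2\Pr[\mathrm{sgn}(u-\boldsymbol\theta)\ne b]\le\max(0,1-bu)\le L(u,b)\le|u-b|.$$
Since the algorithm chooses $\theta$ and $W$ optimally, its training error is at most half the sample mean of $|p(x)-b|$. Its expected training error is thus at most $\frac12\mathbf E|p(\boldsymbol x)-\boldsymbol b|\le\mathrm{err}(f)+\epsilon/2$.

The hypotheses are halfspaces in at most $M=(N+1)^d$ features. By the Vapnik–Chervonenkis bound [VC71], with $m$ examples the expected supremum of the gap between their training and true errors is $O(\sqrt{M\log m/m})$. This is at most $\epsilon/2$ for some $m=\mathrm{poly}(M/\epsilon)$. Step 1 is a linear program and Step 2 is done by sorting, so the running time is $\mathrm{poly}(M/\epsilon)=n^{O(k^2/\epsilon^4)}$. □

## 4 Extension: the optimal constant

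On the uniform cube, resampling at rate $\delta$ flips each bit with probability $\eta=\delta/2$. Peres proved an asymptotic upper bound of $\sqrt{2/\pi}\,\sqrt\eta$. Simple majority has noise sensitivity tending to $\frac1\pi\arccos(1-2\eta)\sim\frac2\pi\sqrt\eta$, and he asked whether $\sqrt{2/\pi}$ can be replaced by $2/\pi$ [Per04, Remark 4]. We show that it can.

Keep the notation of the proof of Theorem 3.2, let $\delta<1$, and define
$$g_i(\boldsymbol x_i)=\mathbf E[\boldsymbol\sigma\mid\boldsymbol x_i],\qquad g(x)=\sum_ig_i(x_i),\qquad v=\sum_i\mathbf E[g_i^2],\qquad\lambda=\ln\tfrac1{1-\delta}.$$
Each $g_i$ has mean zero. We first show that $g$ can stand in for $\boldsymbol\sigma$ in (2).

**Lemma 4.1** *We have $|g_i|\le\delta$ for every $i$, and $\mathbb{NS}_\delta(f)\le\mathbf E|g|+\delta$.*

**Proof:** The variable $\boldsymbol\sigma\cdot\mathbf 1[i\notin\boldsymbol R]$ is independent of $\boldsymbol x_i$, and it has mean zero by the swap symmetry. So $g_i(\boldsymbol x_i)=\mathbf E[\boldsymbol\sigma\cdot\mathbf 1[i\in\boldsymbol R]\mid\boldsymbol x_i]$, which gives $|g_i|\le\delta$.

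Substitute $f=\sum_Sf^S$ into (2). The empty set contributes zero. Since $f^{\{i\}}(\boldsymbol x)=\mathbf E[f(\boldsymbol x)\mid\boldsymbol x_i]-\mathbf E[f]$, the singletons contribute
$$\sum_i\mathbf E[g_if^{\{i\}}]=\mathbf E[gf]\le\mathbf E|g|.$$
Conditioned on $\boldsymbol R$, a set $S\not\subseteq\boldsymbol R$ contributes zero, as one sees by averaging over some $\boldsymbol x_i$ with $i\in S\setminus\boldsymbol R$. By Cauchy–Schwarz, the remaining sets contribute
$$\mathbf E\Bigl[\boldsymbol\sigma\sum_{S\subseteq\boldsymbol R,\ |S|\ge2}f^S(\boldsymbol x)\Bigr]\le\Bigl(\sum_{|S|\ge2}\delta^{|S|}\|f^S\|_2^2\Bigr)^{1/2}\le\delta.\qquad\square$$

Next we bound $v$ in terms of itself by using the swap a second time. We estimate a first absolute moment through the characteristic function, as in Haagerup's work on Khintchine's inequality [Haa81].

**Lemma 4.2** *We have $v\le\lambda/\pi$.*

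**Proof:** Let $\boldsymbol Z=g(\boldsymbol x)-g(\boldsymbol y)$. By the definition of $g_i$ and the swap symmetry,
$$v=\mathbf E[\boldsymbol\sigma g(\boldsymbol x)]=\tfrac12\mathbf E[\boldsymbol\sigma\boldsymbol Z]\le\tfrac12\mathbf E|\boldsymbol Z|.$$
Put $\boldsymbol D_i=g_i(\boldsymbol x_i)-g_i(\boldsymbol x_i')$ and, for real $t$, $u_i=1-\mathbf E[\cos(t\boldsymbol D_i)]$. A difference of two i.i.d. variables has a nonnegative characteristic function, so $0\le u_i\le1$. Convexity of $u\mapsto e^{-\lambda u}$ on $[0,1]$ then gives $1-\delta u_i\ge e^{-\lambda u_i}$. Also $u_i\le\frac12t^2\mathbf E[\boldsymbol D_i^2]=t^2\mathbf E[g_i^2]$.

Now $\boldsymbol Z$ is the sum of the independent symmetric variables $\mathbf 1[i\in\boldsymbol R]\boldsymbol D_i$, so
$$\mathbf E[\cos(t\boldsymbol Z)]=\prod_i(1-\delta u_i)\ge e^{-\lambda vt^2}.$$
The identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}\,dt$ yields
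$$\mathbf E|\boldsymbol Z|\le\frac2\pi\int_0^\infty\frac{1-e^{-\lambda vt^2}}{t^2}\,dt=2\sqrt{\lambda v/\pi}.$$
Hence $v\le\sqrt{\lambda v/\pi}$, and the lemma follows. □

The last step applies the central limit theorem to a linear form with small terms, as in the bound of $2/\pi$ on level-one Fourier weight in [KKMO07]. We use the following version [Gol10]. If $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ are independent, with mean zero and total variance $v>0$, then the $L_1$ distance between the distribution function of $v^{-1/2}\sum_i\boldsymbol\xi_i$ and that of a standard Gaussian is at most $v^{-3/2}\sum_i\mathbf E|\boldsymbol\xi_i|^3$. Since $z\mapsto|z|$ is $1$-Lipschitz, it follows that
$$\mathbf E\Bigl|\sum_i\boldsymbol\xi_i\Bigr|\le\sqrt{2v/\pi}+\frac1v\sum_i\mathbf E|\boldsymbol\xi_i|^3.\tag{3}$$

**Theorem 4.3** *Every linear threshold function $f$ on a product probability space satisfies*
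$$\mathbb{NS}_\delta(f)\le\frac1\pi\sqrt{2\ln\frac1{1-\delta}}+2\delta\qquad\text{for all }\delta\in[0,1).$$

**Proof:** Apply (3) to $\boldsymbol\xi_i=g_i(\boldsymbol x_i)$. Since $|g_i|\le\delta$, we get $\mathbf E|g|\le\sqrt{2v/\pi}+\delta$, and this also holds trivially if $v=0$. Lemmas 4.1 and 4.2 now give $\mathbb{NS}_\delta(f)\le\sqrt{2\lambda}/\pi+2\delta$. □

With $\delta=2\eta$ the bound is $\frac2\pi\sqrt\eta+O(\eta)$, uniformly in $n$ and in the weights, and majority shows that the leading constant is optimal. Peres states his question for nonzero weights and $n\to\infty$, with a tie counted as a third output value. Ties then have probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}\to0$ [Erd45], so the answer is affirmative in his formulation as well.

## 5 Conclusions

The noise stability of threshold functions under product distributions follows from one observation: the noise sensitivity is the correlation of $f$ with a sign that depends only on the resampled attributes. A second-moment bound on this correlation gives the main theorem of [BOW08], and a closer look at its linear part gives the best constant for small noise.

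We have not settled the case of a fixed noise rate. There the refined "Majority is Least Stable" conjecture (see [KKM26, Conjecture 1]) predicts $\mathbb{NS}_\delta(f)\le\frac1\pi\arccos(1-\delta)$ for unbiased threshold functions on the cube. Theorem 4.3 proves this only up to an additive $O(\delta)$.
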